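\documentclass[11pt,a4paper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}[lemma]{Fact}
\numberwithin{lemma}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{R}}
\newcommand{\brk}{\operatorname{brk}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\depth}{\operatorname{depth}}

\begin{document}
\title{The Price of Continuity in Relative Error Streaming Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A relative-error quantile sketch reads $n$ ordered items and estimates any rank up to a factor of $1\pm\eps$. ReqSketch, due to Cormode, Karnin, Liberty, Thaler, and Vesel\'y, uses $O(\eps^{-1}\log^{1.5}(\eps n))$ words, a factor of $\sqrt{\log(\eps n)}$ more than an offline summary. Recent sketches remove most of this factor when $\eps$ is not too small.

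We show that almost all of the factor is forced by a property that ReqSketch shares with exact order statistics: once its random bits are fixed, it is \emph{continuous} in the data. For quantile queries, this means that the returned stream item moves continuously with the input. For rank queries, it means that the answer is comparison-based and jumps only when an item crosses the query. For constant failure probability, $\eps\le1/\sqrt{\log(\eps n)}$, and a universe of size at least $n^3$, every continuous sketch needs
\[
\Omega\Big(\eps^{-1}\log^{1.5}(\eps n)\big/\sqrt{\log\log(\eps n)}\Big)
\]
words, however it organizes its memory. This covers all sketches built from comparator networks.

The denominator is not an artifact of the proof. For $n^{-1/2}\le\eps\le\log^{-3}n$ and known $n$, we construct a continuous rank sketch whose expected size matches the lower bound up to a constant factor.
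\end{abstract}

\section{Introduction}

Tail percentiles are among the most closely watched statistics of a large data set, and they are usually computed from a small summary. Let $x=(x_1,\dots,x_n)$ be a stream of real numbers and let $\rank(y)=|\{i:x_i\le y\}|$. A \emph{rank sketch} answers a query $y$ with an estimate $\hat\rank(y)$. A \emph{quantile sketch} answers a query $r\in\{1,\dots,n\}$ with a stream item $\hat x(r)$. The sketch is \emph{$(\eps,\delta)$-accurate} if, for each fixed stream of distinct items and each fixed query,
\[
|\hat\rank(y)-\rank(y)|\le\eps\rank(y),\qquad\text{respectively}\qquad|\rank(\hat x(r))-r|\le\eps r,
\]
with probability at least $1-\delta$. Logarithms are to base 2.

Cormode, Karnin, Liberty, Thaler, and Vesel\'y~\cite{CKLTV} achieved this guarantee with ReqSketch, which uses $O(\eps^{-1}\log^{1.5}(\eps n)\sqrt{\log(1/\delta)})$ words. Their main open question was the gap between this bound and the size $\Theta(\eps^{-1}\log(\eps n))$ of an offline summary. Gribelyuk, Sawettamalya, Wu, and Yu~\cite{GSWY}, and then Domes and Vesel\'y~\cite{DV}, nearly closed the gap from above, using sketches that reallocate memory in response to the data. It is natural to conclude that the exponent $1.5$ belongs to one particular design. We show that it belongs to a basic property of the \emph{answers}.

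\paragraph{Continuity.}
If every latency in a data set changes by at most a microsecond, then so does every exact percentile. An exact rank does not change at all until some item crosses the query. We consider sketches that behave in the same way when their random bits, called the \emph{seed}, are held fixed. The \emph{pattern} of $x$ at $y$ is the string $z\in\{0,1\}^n$ with $z_i=1$ if and only if $x_i\le y$.
\begin{itemize}
\item A quantile sketch is \emph{continuous} if, for every seed and every $r$, the answer $\hat x(r)$ is a continuous function of $x\in\mathbb{R}^n$.
\item A rank sketch is \emph{continuous} if, for every seed, $\hat\rank(y)$ depends only on the relative order of $x_1,\dots,x_n,y$, and is continuous in $x$ on each set of inputs with a common pattern at $y$. Equivalently, it depends only on the pattern (Lemma~\ref{lem:pattern}).
\end{itemize}
These conditions do not restrict how the answers are computed. They hold in each of the following cases.

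\emph{Comparator networks.} Suppose that a sketch sorts, copies, and discards registers according to a schedule that does not depend on the data. Then every register holds a min--max expression in the inputs. Weighted ranks and weighted order statistics of the registers, with data-independent weights, are therefore continuous. Streaming ReqSketch is of this kind, when a quantile query returns the least item of estimated rank at least $r$.

\emph{Monotone sketches.} Suppose that a quantile sketch is comparison-based and that, for every seed, raising an item never lowers an answer. Adding a constant to all items adds that constant to the answer, so the answer is $1$-Lipschitz in the maximum norm.

\emph{Truthful sketches.} Suppose that the items are reported by agents with arbitrary single-peaked preferences over $\hat x(r)$, and that truthful reporting is a dominant strategy for every seed and every $r$. By Moulin's theorem~\cite{Moulin}, $\hat x(r)$ is a min--max expression in the reports and constants.

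\paragraph{Our lower bound.}
We measure space on streams from a universe $\{1,\dots,U\}$ with $U\ge n^3$, in words of $\Theta(\log U)$ bits. The \emph{size} of a sketch is the maximum, over inputs and times, of the expected number of words in use. The lower bound allows the memory to be an arbitrary bit string, and gives the algorithm free access to $n$, to the current time, and to its seed.

\begin{theorem}\label{thm:lower}
Let $0<\eps\le2^{-13}$, let $L=\log(\eps n)$ exceed a sufficiently large constant, and let $2^{-L/\log L}\le\delta\le1/3$. Every continuous $(\eps,\delta)$-accurate rank sketch or quantile sketch has size
\[
\Omega\left(\min\left\{\frac{L^{1.5}}{\eps}\sqrt{\frac{\log(1/\delta)}{\log L}}\,,\ \frac{L\log(1/\delta)}{\eps^2}\right\}\right).
\]
\end{theorem}

The first term is the size of ReqSketch divided by $\sqrt{\log L}$, including its dependence on $\delta$. The second term is the cost of random sampling~\cite{ZLXKW}. Thus, for fixed small $\eps$, fixed $\delta$, and sufficiently long streams, no continuous sketch improves on sampling by more than a constant factor.

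The theorem also separates continuous sketches from general ones. At $\eps=1/\log n$ and constant $\delta$, continuity requires $\Omega(\log^{2.5}n/\sqrt{\log\log n})$ words, whereas $O(\log^2n\log\log n)$ words suffice without it~\cite{DV}. Any sketch with the latter space bound must have answers that jump under arbitrarily small perturbations which leave the exact answer essentially unchanged.

\paragraph{A matching sketch.}
The factor $\sqrt{\log L}$ can in fact be saved.

\begin{theorem}\label{thm:upper}
Let $n$ be known in advance and let $0<\eps\le\log^{-3}n$. There is a continuous, comparison-based, $(\eps,1/3)$-accurate rank sketch that, on every input and at every time, uses an expected
\[
O\Big(\eps^{-1}\log^{1.5}n\big/\sqrt{\log\log n}\Big)
\]
words.
\end{theorem}

\begin{corollary}
For $n^{-1/2}\le\eps\le\log^{-3}n$, the optimal size of a continuous $(\eps,1/3)$-accurate rank sketch for streams of length $n$ is $\Theta\big(\eps^{-1}\log^{1.5}n/\sqrt{\log\log n}\big)$.
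\end{corollary}

\paragraph{Technical overview.}
A continuous sketch is one approximate counter for bit streams, run on the patterns of all thresholds at once. As the threshold rises, the pattern gains ones. Whenever this changes the future behavior of the counter, the sketch must remember the item responsible. It therefore suffices to find an increasing chain of patterns with many such \emph{breaks}.

Consider an adversary who repeatedly appends about $\Delta$ ones, and whose time horizon halves at every step. If some chain of extensions has few breaks within the current horizon, the adversary picks a random member of it, and the counter loses track of the choice. This cannot happen often, because the losses add up. If there is no such chain, the adversary appends a block of ones. The rest of the stream fits inside the horizon, so the breaks in this block survive to the end. In this way, $2b$ steps force about $\sqrt b/\eps$ breaks. There is time for only $\Theta(L)$ steps. Dividing them among $m$ successive doublings of $\Delta$ gives $\sqrt{mL}/\eps$ breaks. We call this a \emph{sweep}.

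Continuity lets us run many sweeps \emph{during the same steps}, at different scales, and put all of their breaks on one chain. Each sweep must have so few ones that it is negligible for the next. It therefore uses up about $m+\log L$ of the $L$ available scales. The total number of breaks is about
\[
\frac{L}{m+\log L}\cdot\frac{\sqrt{mL}}{\eps}\,,
\]
which is largest at $m=\log L$.

The algorithm follows this calculation. We run a stack of relative-compactors from~\cite{CKLTV} in only $O(\eps^{-1}\log n)$ space. For any query, all but the top $O(\log\log n)$ relevant levels are still accurate enough. We replace those levels by \emph{side counters}, which round at times chosen from a small sample of the items below the query. The main work is to choose these times so that $m=\Theta(\log\log n)$ adjacent scales together cost only $O(\sqrt{m\log n}/\eps)$.

\paragraph{Organization of the paper.}
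Section~\ref{s:patterns} reduces space to breaks. Sections~\ref{s:single} and~\ref{s:lower} prove Theorem~\ref{thm:lower}. Section~\ref{s:algorithm} describes the new sketch, and Sections~\ref{s:counters} and~\ref{s:full} prove Theorem~\ref{thm:upper}.

\subsection{Detailed Comparison to Prior Work}

In this subsection $\delta$ is constant unless stated otherwise.

\paragraph{Additive Error.}
Sketches that repeatedly sort and halve buffers go back to Munro and Paterson~\cite{MP}. This line of work~\cite{MRL,ACHPWY} led to the optimal $O(1/\eps)$ bound of Karnin, Lang, and Liberty~\cite{KLL}. We borrow from~\cite{KLL} the idea of dividing the variance geometrically among levels. For deterministic comparison-based sketches, the $O(\eps^{-1}\log(\eps n))$ bound of Greenwald and Khanna~\cite{GK} is optimal~\cite{CV}. Gupta, Singhal, and Wu~\cite{GSW} bypass that lower bound by leaving the comparison model.

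\paragraph{Multiplicative Error.}
The problem originates with Gupta and Zane~\cite{GZ}. Zhang et al.~\cite{ZLXKW} obtained size $O(\eps^{-2}\log(\eps^2n))$. After ReqSketch, Gribelyuk et al.~\cite{GSWY} obtained $O(\eps^{-1}\log(\eps n)\log\eps^{-1}(\log\eps^{-1}+\log\log n))$. Domes and Vesel\'y~\cite{DV} improved this to $O(\eps^{-1}\log(\eps n)(\log\eps^{-1}+\log\log(\eps n)))$, with full mergeability. Both papers let different scales share memory. Our sketch uses the same principle through a different mechanism, and Theorem~\ref{thm:lower} limits how much sharing is compatible with continuity.

\paragraph{Lower Bounds.}
To our knowledge, the only earlier lower bound for relative error and constant $\delta$ is the offline bound $\Omega(\eps^{-1}\log(\eps n))$~\cite{CKMS,CKLTV}, even for comparator networks. Cormode and Vesel\'y~\cite{CV} proved $\Omega(\eps^{-1}\log^2(\eps n))$ for deterministic comparison-based sketches, which extends to $\delta<1/n!$. Like theirs, our proof trades space against accumulated uncertainty and adds up space over scales. Our adversary, however, must not depend on the seed, and its errors add only in variance.

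Passing to patterns is a form of the zero--one principle for sorting networks~\cite{Knuth}. That continuous selections are min--max expressions is also known; see Ovchinnikov~\cite{Ovch}. We include a proof of the simple form that we need.

\section{Description of Continuous Sketches by Patterns}\label{s:patterns}

We write $|z|$ for the number of ones in a bit string $z$, call it the \emph{weight} of $z$, and order strings coordinatewise.

\begin{lemma}\label{lem:pattern}
Consider a continuous $(\eps,\delta)$-accurate sketch with $\eps\le1/2$. For a rank sketch, $\hat\rank(y)$ is a function of the seed and the pattern $z$ of $x$ at $y$; let $g_r(z)$ indicate the event $\hat\rank(y)\ge r$. For a quantile sketch, the indicator of $\hat x(r)\le y$ is a function $g_r(z)$ of the seed and the pattern. In both cases, for all $z\in\{0,1\}^n$ and $1\le r\le n$,
\begin{equation}\label{eq:accurate}
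\Pr[g_r(z)=0]\le\delta\ \text{ if }|z|\ge(1+2\eps)r,\qquad
\Pr[g_r(z)=1]\le\delta\ \text{ if }|z|\le(1-2\eps)r.
\end{equation}
\end{lemma}

\begin{proof}
Fix the seed. A rank estimate takes finitely many values, and the inputs with a given pattern at $y$ form a convex set. The estimate is thus constant on this set. Translating $x$ and $y$ together shows that the constant does not depend on $y$.

For quantiles, consider the convex set of pairs $(x,y)$ that have pattern $z$ and no $x_i$ equal to $y$. On this set $\hat x(r)-y$ is continuous and nonzero, so its sign is constant. If some $x_i$ equals $y$, a slight increase of $y$ changes neither the pattern nor the indicator.

Finally, \eqref{eq:accurate} follows from the accuracy guarantee on any stream of distinct items with pattern $z$.
\end{proof}

Let $g=(g_1,\dots,g_n)$, which is random through the seed. Two strings $u,u'$ of the same length $t\le n$ are \emph{equivalent} if $g(uv)=g(u'v)$ for every $v\in\{0,1\}^{n-t}$. A \emph{chain} is a sequence of strings of a common length, each obtained from the previous one by changing a single 0 to 1. It is \emph{maximal} if it runs from all zeros to all ones. A \emph{break} is a pair of consecutive members that are not equivalent, and $\brk(C)$ is the number of breaks in the chain $C$. We write $uC$ for the chain obtained by prefixing $u$ to every member. Appending a common suffix to a chain cannot create a break. The \emph{height} of $g$ is the maximum of $\E\brk(C)$ over fixed chains $C$.

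\begin{lemma}\label{lem:bits}
If $g$ has height $S\ge1$, then the sketch has size $\Omega(S)$.
\end{lemma}

\begin{proof}
Extend a chain attaining the height to a maximal chain $u_0,\dots,u_t$. Let $N=\lfloor(U-1)/n\rfloor\ge\sqrt U$ and $I_i=\{(i-1)N+1,\dots,iN\}$. At the position where $u_i$ differs from $u_{i-1}$, place an independent uniform item $\xi_i\in I_i$. For $y\in I_i$, the pattern of these $t$ items is $u_i$ if $\xi_i\le y$, and $u_{i-1}$ otherwise.

Fix the seed and a break $(u_{i-1},u_i)$, and let $v$ be a suffix that distinguishes the two strings. Starting from the memory state at time $t$, feed the sketch the item $1$ for each one of $v$ and the item $U$ for each zero. Its answers then reveal, for every $y\in I_i$, whether $\xi_i\le y$. So the state determines $\xi_i$.

If there are $\beta$ breaks, the state determines one of $N^\beta$ equally likely values, and its average length is at least $\beta\log N-2$ bits. Averaging over seeds shows that some input needs at least $\frac12S\log U-2$ bits in expectation.
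\end{proof}

\section{Analysis of a Single Scale}\label{s:single}

In this section and the next, $g$ is any random function satisfying~\eqref{eq:accurate}. We use positive integers $\kappa$ and $b$, chosen at the end, such that
\begin{equation}\label{eq:params}
\delta\le64^{-\kappa},\qquad b\ge2\kappa,\qquad\sigma:=2^{-12}\eps^{-1}\sqrt{\kappa/b}\ \ge\ 1.
\end{equation}
In particular, $\eps\le2^{-12}$. The next lemma says that $g$ cannot forget $b$ independent choices.

\begin{lemma}\label{lem:single}
Let $\Delta\ge1/\eps$ be an integer with $9b\Delta\le n$. Let $V_1,\dots,V_j$ be independent of each other and of $g$, with $V_i$ uniform on a fixed chain $C_i$, which may have just one member. Suppose that $Z=V_1\cdots V_j$ has length at most $n$ and always satisfies $b\Delta\le|Z|\le8b\Delta$. If $A$ is a set of $b$ indices whose chains have exactly $\Delta$ members each, then
\[
\sum_{i\in A}\E\brk(V_1\cdots V_{i-1}C_i)>b\sigma.
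\]
\end{lemma}

\begin{proof}
Suppose not, and pad $Z$ with zeros to length $n$.

The breaks of $V_1\cdots V_{i-1}C_i$ divide $C_i$ into intervals, which we call \emph{runs}. For fixed $g$, this division depends only on the equivalence class of $V_1\cdots V_{i-1}$. That class and the run containing $V_i$ determine the class of $V_1\cdots V_i$. Reveal $g$, and then the runs containing $V_1,V_2,\dots$ in order. By induction, conditioning on this transcript just restricts each $V_i$ to a fixed run. Given the transcript, the $V_i$ are therefore independent and uniform on their runs, and $g(Z)$ is constant.

Call a run \emph{long} if it has at least $\zeta=\Delta/(8\sigma)\ge2$ members. If $i\in A$ and its chain has $\beta$ breaks, then $V_i$ misses the long runs with probability at most $(\beta+1)/(8\sigma)$. The expected number of such $i\in A$ is at most $(b\sigma+b)/(8\sigma)\le b/4$. So with probability at least $1/2$, the transcript contains at least $b/2$ long runs. Condition on such a transcript, and let $\mu$ be the conditional mean of $|Z|$.

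Now $|Z|-\mu$ is a sum of independent, centered, discrete uniform variables. Each long run contributes variance at least $\zeta^2/16$. Divide the summands into $\kappa$ groups, each containing at least $\lfloor b/(2\kappa)\rfloor\ge b/(4\kappa)$ long runs. The sum $Y$ of a group is symmetric, has standard deviation at least $(\zeta/8)\sqrt{b/\kappa}$, and satisfies $\E Y^4\le3(\E Y^2)^2$. By the Paley--Zygmund inequality for $Y^2$ and by symmetry, $Y$ is at least half its standard deviation with probability at least $3/32$. Since $\kappa(\zeta/16)\sqrt{b/\kappa}=32\eps b\Delta$, we obtain
\begin{equation}\label{eq:tail}
\Pr\big[|Z|\ge\mu+\gamma\big]\ge(3/32)^\kappa,\qquad\text{where }\gamma=\lfloor32\eps b\Delta\rfloor.
\end{equation}

Query $r=|Z|\pm\gamma$, with an independent uniform sign. We have $1\le r\le9b\Delta$ and $\gamma\ge2\eps r$. So~\eqref{eq:accurate} requires $g_r(Z)=0$ for the plus sign and $g_r(Z)=1$ for the minus sign, except with overall probability $\delta$.

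The conditional distribution $p$ of $|Z|$ is a convolution of uniform distributions on integer intervals, so it is symmetric and unimodal about $\mu$. Hence $p(s-2\gamma)\ge p(s)$ whenever $s\ge\mu+\gamma$. For each such $s$ in the support, the constant bit $g_{s-\gamma}(Z)$ is wrong either for weight $s$ with the minus sign, or for weight $s-2\gamma$ with the plus sign. Each of these events has probability at least $p(s)/2$, and different values of $s$ give disjoint events. By~\eqref{eq:tail}, the conditional error probability is at least $\frac12(3/32)^\kappa$. The overall error probability is thus at least $\frac14(3/32)^\kappa>64^{-\kappa}\ge\delta$, a contradiction.
\end{proof}

\section{Analysis of All Scales Together}\label{s:lower}

We run $Q$ sweeps for $J=2bm$ steps. The steps are divided into $m$ \emph{phases} of $2b$ consecutive steps. For $q\ge1$ and $1\le j\le J$, set
\[
K=4b\,2^m,\qquad
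\Delta_{q,j}=\lceil1/\eps\rceil\,K^{q-1}\,2^{\lfloor(j-1)/(2b)\rfloor},\qquad
P=\lceil1/\eps\rceil\,K^Q,\qquad
\ell_j=2^{J-j}P,
\]
and let $\Delta_{0,j}=0$. We assume that $2^JP\le n$. Since $\Delta_{q,j}$ doubles from one phase to the next,
\begin{equation}\label{eq:weights}
\sum_{i\le j}2\Delta_{q,i}\ \le\ 8b\Delta_{q,j}\ \le\ \Delta_{q+1,1}.
\end{equation}

\paragraph{The construction.}
We build random strings $Z_q^j=V_{q,1}\cdots V_{q,j}$ for $0\le q\le Q$. They have a common length for each $j$, and $Z_0^j$ consists of zeros.

At step $j$, consider a maximal chain $w=(w_0,\dots,w_{\ell_j})$ of strings of length $\ell_j$. Let $C_q(w)$ be its subchain of strings $w_i$ with $\Delta_{q,j}\le i<2\Delta_{q,j}$, and define
\[
\cost_j(w)=\sum_{q=1}^Q\E\brk\big(Z_q^{j-1}C_q(w)\big).
\]
The expectation is over both $g$ and $Z_q^{j-1}$. There are two cases.
\begin{itemize}
\item Step $j$ is \emph{cheap} if some $w$ has $\cost_j(w)\le Q\sigma$. We fix one such $w$ and, for each $q\ge1$, draw $V_{q,j}$ independently and uniformly from $C_q(w)$.
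\item Otherwise step $j$ is \emph{expensive}, and we set $V_{q,j}=1^{2\Delta_{q,j}}0^{P-2\Delta_{q,j}}$.
\end{itemize}
These decisions depend only on distributions, never on the outcomes of earlier draws. Consequently, all the $V_{q,j}$ are independent of each other and of $g$.

Write $Z_q=Z_q^J$. These strings have length at most $\sum_j\ell_j\le n$. As $2\Delta_{q-1,j}\le\Delta_{q,j}$, they satisfy $Z_0\le Z_1\le\dots\le Z_Q$.

\begin{lemma}\label{lem:cheap}
Every phase contains at least $b$ expensive steps.
\end{lemma}

\begin{proof}
Otherwise some phase contains a set $A$ of $b$ cheap steps. Their costs sum to at most $bQ\sigma$, so some sweep $q$ contributes at most $b\sigma$ to this sum. Let $j$ be the last step of the phase and let $\Delta=\Delta_{q,j}$. By~\eqref{eq:weights}, $b\Delta\le|Z_q^j|\le8b\Delta$ and $9b\Delta\le\frac98P\le n$. This contradicts Lemma~\ref{lem:single}.
\end{proof}

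The key point is that a single chain collects the costs of all the expensive steps.

\begin{lemma}\label{lem:chain}
The height of $g$ is at least $bmQ\sigma$.
\end{lemma}

\begin{proof}
Form a random chain through $Z_0,Z_1,\dots,Z_Q$, passing from $Z_{q-1}$ to $Z_q$ by turning on the missing bits from left to right.

Fix an expensive step $j$ and let $W_q=V_{q,j+1}\cdots V_{q,J}$. While the chain turns on the bits of $V_{q,j}$, it visits the strings
\begin{equation}\label{eq:part}
Z_q^{j-1}\ 1^i0^{P-i}\,W_{q-1},\qquad2\Delta_{q-1,j}\le i\le2\Delta_{q,j}.
\end{equation}
The suffixes $1^i0^{P-i}W_{q-1}$ have length at most $P+\sum_{j'>j}\ell_{j'}=\ell_j$. Pad them with zeros to length $\ell_j$, which creates no breaks. Listed by increasing $q$ and then increasing $i$, they form a nondecreasing sequence. They therefore lie on one maximal chain $w$, which we choose as a function of $W_0,\dots,W_Q$ alone.

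For a given $q$, the weights of these suffixes are consecutive integers. The first is at most $|Z_{q-1}|$, which is at most $\Delta_{q,j}$ by~\eqref{eq:weights}. The last is at least $2\Delta_{q,j}$. So the suffixes include all of $C_q(w)$.

The chain $w$ is independent of $g$ and of the strings $Z_q^{j-1}$. Conditioned on $W_0,\dots,W_Q$, the parts~\eqref{eq:part} for $q=1,\dots,Q$ thus contain at least $\cost_j(w)>Q\sigma$ breaks in expectation. Parts belonging to different pairs $(q,j)$ share no consecutive pair of strings. By Lemma~\ref{lem:cheap}, the whole chain has at least $bmQ\sigma$ breaks in expectation. As it is independent of $g$, some fixed chain has as many.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $g$ from Lemma~\ref{lem:pattern}. To bound its height, we may assume that $\delta\le1/64$. Indeed, the coordinatewise majority of a constant number of independent copies of $g$ achieves this, and each of its breaks is a break of some copy. Set
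\[
\kappa=\Big\lfloor\min\Big\{\log_{64}\frac1\delta,\ \frac{L}{16\log L}\Big\}\Big\rfloor,\quad
b=\Big\lfloor\min\Big\{\frac{L}{8\log L},\ \frac{\kappa}{2^{24}\eps^2}\Big\}\Big\rfloor,\quad
m=\Big\lfloor\frac{L}{4b}\Big\rfloor,\quad
Q=\Big\lfloor\frac{L}{8m}\Big\rfloor.
\]
The assumptions of the theorem give~\eqref{eq:params} and $\kappa=\Theta(\log(1/\delta))$. Since $b\ge2$, we have $Q\ge1$ and $mQ\ge L/16$. Since $m\ge\lfloor2\log L\rfloor\ge\log(4b)$, we have $K\le2^{2m}$, and so
\[
2^JP\le2^{L/2}\cdot(2/\eps)\cdot2^{L/4}\le n.
\]
Lemma~\ref{lem:chain} gives height at least $2^{-16}\eps^{-1}L\sqrt{\kappa b}$. The two terms in the definition of $b$ give the two terms of the theorem, and Lemma~\ref{lem:bits} converts height into size.
\end{proof}

\section{Description of the Algorithm}\label{s:algorithm}

We turn to Theorem~\ref{thm:upper}. We may assume that $n$ is large. We may also assume that $\eps\ge1/n$, since otherwise the whole stream fits in the space bound. From now on, let
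\[
D=\lceil\log(n+1)\rceil,\quad m=\lfloor(\log D)/12\rfloor,\quad b=D/m,\quad G=\lceil\sqrt D\rceil,\quad T_0=\lceil2\sqrt b/\eps\rceil.
\]
We first describe a counter for a stream of at most $n$ bits. We then explain how to run it on all patterns of a stream of items.

\subsection{The Cut Schedule}

A \emph{schedule} with rates $\rho\le\pi\le1$ decides when a counter rounds. It labels each position independently, as a \emph{booster} with probability $\rho$ and as \emph{ordinary} with probability $\pi-\rho$. Other positions have no label. A \emph{token} is a labeled position that holds a one. Labels on zeros are ignored.

Identify the positions with the leaves $1,\dots,2^D$ of a complete binary tree whose root has depth 0. A node counts as its own ancestor. Nodes can be \emph{flagged} and \emph{painted}, and initially none is. When a token $a$ arrives, we apply three rules.
\begin{enumerate}[label=(S\arabic*)]
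\item Flag the leaf $a$.
\item If there is an earlier token, let $v$ be the lowest common ancestor of $a$ and the most recent one. Flag $v$ and its ancestor of depth $G\lfloor\depth(v)/G\rfloor$.
\item If $a$ is ordinary, paint and flag its highest unpainted ancestor. If $a$ is a booster, paint all of its ancestors.
\end{enumerate}
A time is a \emph{cut} if it is the last leaf of a flagged node. Each token causes at most four cuts, and none of them precedes the token, so cuts can be recognized online.

The ordinary case of (S3) is an analogue, for tokens, of the compaction schedule of~\cite{CKLTV}. Boosters keep adjacent scales from paying for the same depths of the tree.

\subsection{The Side-Counter Object}

A side counter has an integer \emph{target} $T$ with $T_0\le T\le2^mDT_0$. Let $H=\lfloor\log(\eps T/\sqrt b)\rfloor\ge1$. The counter has registers $c_0,\dots,c_H$, initially zero, and its estimate is $\sum_h2^hc_h$. It runs $H$ independent schedules. Schedule $d$, for $1\le d\le H$, has rates
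\[
\pi_d=3^db/T\qquad\text{and}\qquad\rho=D^{1/4}/T.
\]
We have $2^H=O(D^{13/12})$, and hence
\begin{equation}\label{eq:tokens}
3^Hb=O(D^{2.72}).
\end{equation}
Since $T\ge1/\eps\ge\log^3n$, the rates satisfy $\rho\le\pi_d\le1$.

On each step, the counter adds the new bit to $c_0$. If any schedule has a cut at this time, let $d$ be the smallest index of such a schedule. The counter then \emph{halves} levels $h=0,\dots,H-d$ in this order. To halve level $h$, it adds $\lfloor(c_h+\xi)/2\rfloor$ to $c_{h+1}$ and sets $c_h=0$. Here $\xi$ is an independent fair bit indexed by the time and the level. The counter \emph{overflows}, permanently, once more than $4D^{1/4}$ tokens of schedule 1 are boosters.

\paragraph{Running the counter on items.}
We use the same labels and coins for all thresholds. After $t$ items, let $a_1,\dots,a_t$ be their positions in increasing order of value, with ties broken by arrival time. Let $z_i\in\{0,1\}^t$ have ones exactly at $a_1,\dots,a_i$. Every pattern of the stream is one of the $z_i$. Let $c(z_i)$ be the register vector on input $z_i$.

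Suppose that $a_i$ has no label in any schedule. Then $z_{i-1}$ and $z_i$ have the same cuts, and the \emph{difference} $c(z_i)-c(z_{i-1})$ starts as a single unit at level 0. Each time its level is halved, this unit moves up one level with probability $1/2$ and disappears otherwise. A difference that has disappeared never returns, because the two executions have the same registers, the same tokens, and the same future bits.

We store two kinds of records, sorted by value:
\begin{itemize}[nosep]
\item each labeled item $a_i$, with its position, its labels, and the vector $c(z_i)$;
\item each unlabeled item with a nonzero difference, with the level of that difference.
\end{itemize}
We discard all records after the first item $a_i$ for which $z_i$ overflows. This point only moves to the left as items arrive.

A scan of the records recovers the tokens and registers for every threshold that has not overflowed. To insert an item, we put it in its place, advance the execution on each side of every record by one step, and recompute the differences. This uses only comparisons of items and $O(D)$ words of working space.

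\subsection{The Full Sketch}

We use the following properties of the relative-compactor~\cite[Algorithm~1 and Lemma~3.1]{CKLTV}.

\begin{fact}\label{fact:compactor}
For an even $k<n$, the relative-compactor processes at most $n$ items using a buffer of $2k\lceil\log(n/k)\rceil$ items. At data-independent times, it removes an even, data-independent number of its largest items, sorts them, and outputs either the odd-indexed or the even-indexed ones according to a fresh fair coin. If its input contains $r$ items that are at most $y$, then at most $r/k$ compactions remove an odd number of such items.
\end{fact}

The sketch has four components, which use independent random bits.
\begin{enumerate}
\item The $2T_0$ smallest items.
\item A ReqSketch with accuracy $D^{-1/2}\le0.1$ and failure probability $0.01$. It has size $O(D^2)$ and provides a coarse estimate $\tilde\rank(y)\le n$.
\item A stack of relative-compactors at levels $0,\dots,D$, with $k=2\lceil1/(\eps D)\rceil$. Level 0 reads the stream, and each later level reads the output of the level below.
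\item For each $s=0,\dots,D$, a side counter with target $2^{s-h(s)}T_0$ that reads the input of level
\[
h(s)=\max\big\{0,\ m\lfloor s/m\rfloor-\lceil\log D\rceil\big\}.
\]
\end{enumerate}

Consider a query $y$. If $\rank(y)<2T_0$, the first component detects this and gives the exact answer. Otherwise, let $s$ be the least index with $2^sT_0\ge\tilde\rank(y)$, and let $h=h(s)$. Let $A$ be the total weight of the items at most $y$ in the buffers below level $h$, where an item at level $i$ has weight $2^i$. We return $A$ plus $2^h$ times the estimate of side counter $s$ for threshold $y$. If that counter has overflowed for $y$, we return $\tilde\rank(y)$.

\section{Analysis of the Side Counters}\label{s:counters}

\begin{lemma}\label{lem:variance}
If overflow is ignored, then on an input with $r$ ones the estimate of a side counter has mean $r$ and variance at most $18\eps^2Tr$.
\end{lemma}

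\begin{proof}
Halving level $h$ changes the estimate by $0$ or $\pm2^h$, with mean zero given the past. Level $H-d$ is halved only at cuts of schedules $1,\dots,d$. The expected number of these is at most $4r(\pi_1+\dots+\pi_d)\le6\cdot3^dbr/T$. The variance is therefore at most
\[
\sum_{d\ge1}4^{H-d}\cdot6\cdot3^d\,\frac{br}{T}=18\cdot4^H\,\frac{br}{T}\le18\eps^2Tr.\qedhere
\]
\end{proof}

To bound the space, fix a stream of $t\le n$ items, with $a_i$ and $z_i$ as above, and consider a single schedule. Call the position $a_i$ \emph{exposed} if the schedule on input $z_{i-1}$ has no cut in $[a_i,t]$. An \emph{exposed token} is an exposed position that has a label. Whether $a_i$ is exposed is independent of its own label. So in any range of indices, the expected number of exposed positions is $1/\pi$ times the expected number of exposed tokens.

The interval $[1,t]$ is partitioned by the left siblings of the ancestors of leaf $t+1$. We call these nodes \emph{blocks}. There is at most one block of each depth, and deeper blocks come later. By (S1), an exposed position $a_i$ comes after every token of $z_{i-1}$. Moreover, no node that contains $a_i$ and is contained in its block is flagged on input $z_{i-1}$.

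\begin{lemma}\label{lem:block}
Every block contains at most $4G$ exposed tokens.
\end{lemma}

\begin{proof}
Let the block have depth $j$, and follow the chain $z_0,z_1,\dots$. Once the block has two tokens, let $v$ be the lowest common ancestor of all its tokens. The depth of $v$ never increases along the chain. The last token under the left child of $v$ and the first token under its right child are consecutive in time. So (S2) flags both $v$ and its ancestor $v'$ of depth $G\lfloor\depth(v)/G\rfloor$.

A new exposed token in the block lies outside $v$, and so decreases $\depth(v)$. This happens at most $G$ times while $\depth(v)<j+G$. If $\depth(v)\ge j+G$, then $v'$ is inside the block. The new token then lies outside $v'$ as well, and so decreases $\lfloor\depth(v)/G\rfloor$. This happens at most $D/G\le G$ times. The total is at most $2+2G\le4G$.
\end{proof}

For real $i\ge0$, write $z_i$ for $z_{\min\{\lfloor i\rfloor,t\}}$. Given $M>0$, define the \emph{frontier} $f(i)$ as the largest $j$ such that at least $M$ ones of $z_i$ lie in blocks of depth at least $j$. If there is no such $j$, let $f(i)=0$. The function $f$ is nondecreasing, takes values in $[0,D]$, and does not depend on the schedule.

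\begin{lemma}\label{lem:exposed}
Let $N$ be the expected number of exposed tokens with index at most $i_1$. Then
\begin{equation}\label{eq:crude}
N\le4G\rho i_1+2(D+1),
\end{equation}
and for every $0\le i_0\le i_1$,
\begin{equation}\label{eq:fine}
N\le4G\rho i_1+\pi i_0+\pi M+2\big(f(i_1)-f(i_0)+1\big)+2(D+1)e^{-\rho M}.
\end{equation}
\end{lemma}

\begin{proof}
The set of painted nodes grows with the input. To see this, compare the executions on inputs $z\le z'$ by induction on time. The only nontrivial case is an ordinary token present in both. The node that it paints for $z$ is either already painted for $z'$, or is its highest unpainted ancestor for $z'$ too.

By Lemma~\ref{lem:block}, the blocks that contain a booster of $z_{i_1}$ contribute at most $4G\rho i_1$ to $N$. Consider an exposed token $a_i$, with $i\le i_1$, in any other block $u$. On input $z_{i-1}$ the node $u$ is unpainted, since only an ordinary token could have painted it, and that token would also have flagged it. The token $a_i$ is ordinary and is the last token of $z_i$. It therefore paints an ancestor of $u$ that is unpainted for $z_{i-1}$. Charge $a_i$ to this node.

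By the first paragraph, no node is charged twice. Every charged node is a block or an ancestor of leaf $t+1$, so at most two nodes of each depth are charged. This proves~\eqref{eq:crude}.

For~\eqref{eq:fine}, set aside the tokens of index at most $i_0$ and the tokens in blocks deeper than $f(i_1)$. Their expected numbers are at most $\pi i_0$ and $\pi M$. The remaining charges have depth at most $f(i_1)$, which suffices if $f(i_0)=0$.

Otherwise, except with probability $e^{-\rho M}$, the input $z_{i_0}$ has a booster in a block of some depth $j\ge f(i_0)$. For all $i\ge i_0$, this booster paints every ancestor of leaf $t+1$ of depth less than $j$. The remaining exposed tokens come after it in time, so their blocks have depth at least $j$. All remaining charges thus have depth in $[f(i_0),f(i_1)]$. In the exceptional event, there are still at most $2(D+1)$ charges.
\end{proof}

The frontier terms telescope over adjacent scales, and this is the source of the saving.

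\begin{lemma}\label{lem:group}
Consider at most $m$ side counters with targets $T^*,T^*/2,T^*/4,\dots$ that read the same fixed stream. Their expected total size is $O(\sqrt{mD}/\eps)$.
\end{lemma}

\begin{proof}
Consider the counter with target $T$. Each record takes $O(\log D)$ words. For $i\ge8T$, a Chernoff bound shows that $z_i$ avoids overflow with probability at most $e^{-\rho i/8}$. So the expected number of records with index above $8T$ is $O(Te^{-D^{1/4}})$, where $T=O(D^2/\eps)$. By~\eqref{eq:tokens}, the expected number of labeled items with index at most $8T$ is $O(D^{2.72})$. These two kinds of records take $O(1/\eps)$ words per counter.

It remains to count unlabeled records with index at most $8T$, which take $O(1)$ words each. Given all the labels, the unit of an unlabeled item $a_i$, if it survives, is at level
\[
\lambda=1+\max\{H-d:\text{schedule $d$ has a cut in $[a_i,t]$ on input $z_{i-1}$}\},
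\]
with $\lambda=0$ if there is no such cut. It survives with probability $2^{-\lambda}$. If $\lambda=H-d$ for some $d\ge1$, then $a_i$ is exposed for schedule $d$.

Let $N_d(T)$ be the quantity $N$ of Lemma~\ref{lem:exposed} for schedule $d$ and $i_1=8T$. Since $2^{-H}T\le2\sqrt b/\eps$, the expected number of these records is at most
\begin{equation}\label{eq:records}
8T\,2^{-H}+\sum_{d=1}^H2^{d-H}\,\frac{N_d(T)}{\pi_d}
\ \le\ \frac{2\sqrt b}{\eps}\left(8+\frac1b\sum_{d=1}^H\Big(\frac23\Big)^dN_d(T)\right).
\end{equation}

We claim that $\sum_TN_d(T)=O(dD)$, where the sum is over the counters that have a schedule $d$. The term $4G\rho\cdot8T$ is $O(D^{3/4})=O(b)$. For $d\ge m$, the claim follows from~\eqref{eq:crude}.

For $d<m$, apply~\eqref{eq:fine} with $i_0=T/4^d$ and the common value $M=T^*D^{-1/4}\ln D$. Then
\[
\pi_di_0\le b,\qquad e^{-\rho M}\le1/D,\qquad\pi_dM\le6^mb\,D^{-1/4}\ln D=O(b),
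\]
where the last step uses $6^m\le D^{0.22}$. Hence $N_d(T)\le2\big(f(8T)-f(T/4^d)\big)+O(b)$. Each point lies in at most $2d+3$ of the intervals $(T/4^d,8T]$, so the frontier differences sum to at most $(2d+3)D$. As $mb=D$, the claim follows.

Summing~\eqref{eq:records} over the counters now gives $O\big((\sqrt b/\eps)(m+D/b)\big)=O(\sqrt{mD}/\eps)$.
\end{proof}

\section{Analysis of the Full Sketch}\label{s:full}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\emph{Continuity.} Fix the seed. The pattern of the input at $y$ determines the number of items at most $y$ in every buffer, and the pattern of every stream passed between levels. It therefore determines the execution of every side counter for threshold $y$. It also determines $\min\{\rank(y),2T_0\}$ and $\tilde\rank(y)$. So the answer is a function of the pattern.

\emph{Space.} The first three components use $O(D/\eps)$ words. Condition on the coins of the compactor stack, which fixes the inputs of the side counters. The counters with a common value of $\lfloor s/m\rfloor$ satisfy the hypothesis of Lemma~\ref{lem:group}. There are $O(D/m)$ such groups, so the expected size is
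\[
O\left(\frac D\eps+\frac Dm\cdot\frac{\sqrt{mD}}{\eps}\right)=O\left(\frac{\log^{1.5}n}{\eps\sqrt{\log\log n}}\right).
\]

\emph{Accuracy.} Let $R=\rank(y)\ge2T_0$. Condition on a value of the coarse estimate in $[0.9R,1.1R]$; such a value occurs with probability at least $0.99$. This fixes $s$, the level $h$, and the target $T$, and we have
\[
0.9R\le2^hT=2^sT_0\le2.2R.
\]
Let $r_i$ be the number of items at most $y$ that enter level $i$. Then $\E r_i\le R/2^i$.

The quantity $X=A+2^hr_h-R$ is the sum of the errors made by compactions below level $h$. Each such error has mean zero given the past. At level $i$ it has magnitude $2^i$ if the compaction removes an odd number of items at most $y$, and is zero otherwise. If $h=0$, then $X=0$. If $h>0$, then $2^h\le2^s/D\le2.2\eps R/D$, and Fact~\ref{fact:compactor} gives
\[
\E X^2\le\sum_{i<h}4^i\,\frac{\E r_i}{k}\le\frac{2^hR}{k}\le1.1\,\eps^2R^2.
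\]

Let $Y$ be $2^h$ times the error of the side counter, with overflow ignored. By Lemma~\ref{lem:variance},
\[
\E Y^2\le4^h\cdot18\eps^2T\cdot R/2^h\le40\,\eps^2R^2.
\]

Except with probability $O(\eps^2)$, we have $2^hr_h\le R+X\le1.8R$, and so $r_h\le2T$. In that case, the expected number of boosters among the tokens of schedule 1 is at most $2D^{1/4}$, and the counter overflows with probability $o(1)$.

Without overflow, the error of the answer is $X+Y$. By Chebyshev's inequality, $|X|+|Y|\le100\eps R$ except with probability $0.02$. The total failure probability is below $1/3$. Running the sketch with $\eps/100$ in place of $\eps$ completes the proof.
\end{proof}

\section{Discussion and Open Problems}

In the range of Theorem~\ref{thm:lower}, no continuous sketch improves on the better of ReqSketch and sampling by more than a factor of $O(\sqrt{\log\log(\eps n)})$. For rank queries, constant failure probability, and $n^{-1/2}\le\eps\le\log^{-3}n$, exactly this factor can be gained in expected size.

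Theorem~\ref{thm:upper} serves to identify the optimal bound, and we have not tried to make it practical. Its rank estimates need not be monotone in the query, and it does not provide continuous quantile answers, a worst-case space bound, or a merge operation. It remains open whether the last factor of $\sqrt{\log\log(\eps n)}$ can be saved with these additional properties, or by a comparator network.

Theorem~\ref{thm:lower} requires continuity for each seed, and it does not cover answers that interpolate numerically between items. It would be interesting to know whether interpolation, or continuity of only the distribution of the answers, allows a sketch of nearly offline size.

\end{document}
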